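# The worst-case error of the $K$-compensated de Casteljau algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $K$-compensated de Casteljau algorithm evaluates a polynomial of degree $n$ in Bernstein form with relative error at most about $u+3^K\binom nK u^K\operatorname{cond}(p,s)$. We study how much of this bound is attained in binary round-to-nearest arithmetic without underflow or overflow. For fixed $K$, large $n$ and a precision that is large in terms of $n$, we construct inputs showing that $3^K$ cannot be replaced by any constant below $(1+1/\ln2)^{K-1}/\ln 2$. On these inputs the result has the wrong sign. The order $n^K$ persists even if every update is correctly rounded. For the error before the final summation we also prove a matching upper bound. As $n\to\infty$, $nu\to0$ and the argument tends to a transcendental $s\in(0.39,0.48)$, the optimal constant is exactly $\left(\frac1{2(1-s)}+\frac1{\ln 2}\right)^K$, for every $K$.

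## 1. Introduction

Curves in geometric design are commonly stored as polynomials $p(s)=\sum_j b_jB_{j,n}(s)$, where $B_{j,n}(s)=\binom nj(1-s)^{n-j}s^j$, and are evaluated by repeated linear interpolation. Put $\widetilde p(s)=\sum_j|b_j|B_{j,n}(s)$ and $\operatorname{cond}(p,s)=\widetilde p(s)/|p(s)|$. With unit round-off $u$, this procedure, the de Casteljau algorithm, has relative error at most about $3nu\operatorname{cond}(p,s)$ (Mainar and Peña, 1999; Hermes, 2019).

Compensation reduces the error by computing the round-off and propagating it alongside the values. Jiang et al. (2010) added one such level to the de Casteljau algorithm. Following the $K$-fold methods of Ogita et al. (2005) and Graillat et al. (2009), Hermes (2019) extended this to $K$ levels and proved

$$\frac{|p(s)-\mathtt{result}|}{|p(s)|}\le u+O(u^2)+\left[\left(3^K\binom nK+O(n^{K-1})\right)u^K+O(u^{K+1})\right]\operatorname{cond}(p,s).\tag{1.1}$$

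The main term comes from the *$K$-th order error* $R_K$, the difference between $p(s)$ and the exact sum of the $K$ numbers that enter the final summation.

Arithmetic with unit round-off $u^K$ would give the multiplier $3n$, whereas the multiplier in (1.1) has order $n^K$. It is not clear from the proof of (1.1) whether the gap is real. That proof allows each of the order $n^2K^2$ roundings to be as bad as possible, although only $n+2$ floating point inputs determine all of them. On special polynomials the actual error of the de Casteljau algorithm is known to be far below its bound (Hermes, 2018).

Sharp bounds are available for single operations and for sums (Jeannerod and Rump, 2018; Lange and Rump, 2019). Closest to our methods is the work of Graillat et al. (2014). They chose the factors of a product one at a time to force large errors, and they used the movement of significands to improve the bound for powers. We know of no previous lower bound for (1.1) with $K\ge2$.

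Define

$$\lambda(s)=\kappa(s)+\frac1{\ln2},\qquad \kappa(s)=\begin{cases}\dfrac1{2(1-s)},&s<1/2,\\[1mm] 0,&s\ge1/2.\end{cases}$$

For fixed $K$ we prove the following. The first three statements require $n$ to be large and $u$ to be small in terms of $n$.

- Near any $s_*\ne1/2$ in $(0,1)$, the error $R_K$ can reach $(1-o(1))\lambda(s_*)^K\binom nKu^K\widetilde p(s)$.
- Near the same points, the result can have the wrong sign although
$$\operatorname{cond}(p,s)^{-1}\ge(1-o(1))\frac{\lambda(s_*)^{K-1}}{\ln 2}\binom nKu^K.$$
On such an input, the plain algorithm with unit round-off $u^K$ has relative error $O(n^{1-K})$.
- Both statements remain true, with the constant $(2\ln2)^{-K}$, if every update is computed exactly and rounded once.
- If $n\to\infty$, $nu\to0$ and $s$ tends to a transcendental $s_*\in(0,1)$, then $3^K$ can be lowered. For $s_*<3/4$ it can be replaced by $(5/2)^K$. For $s_*\in(0.39,0.48)$ it can be replaced by $\lambda(s_*)^K$.

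In the last range the constant is therefore determined exactly for $R_K$. For the returned value it is determined within a factor $1.7$, independently of $K$.

Section 2 fixes notation and recalls the algorithm. Section 3 constructs the bad inputs, using one coefficient to control many roundings on all $K$ levels at once. Section 4 proves the upper bound, and Section 5 gives an example in double precision. Three auxiliary proofs are deferred to the appendix.

## 2. Basic notation and results

### 2.1 Floating Point Arithmetic

The set $\mathbf F$ consists of the binary floating point numbers with $\log_2(1/u)$ significant bits and unbounded exponent. The map $\operatorname{fl}$ and the operations $\oplus,\otimes$ round to nearest, with ties to even. For $t\ne0$ put

$$\operatorname{ufp}(t)=2^{\lfloor\log_2|t|\rfloor},\qquad \varphi(t)=\operatorname{ufp}(t)/|t|.$$

If $h=u\operatorname{ufp}(t)$, then $\operatorname{fl}(t)\in2h\mathbf Z$ and $|t-\operatorname{fl}(t)|\le h$. Thus the rounding error is a residue of $t$ modulo $2h$. As a function of $\log_2|t|$, the factor $\varphi$ has period 1 and mean

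$$\beta=\int_0^12^{-y}\,dy=\frac1{2\ln2}.$$

In particular $\lambda=\kappa+2\beta$.

Throughout, $s\in\mathbf F\cap(0,1)$, $b_j\in\mathbf F$, $r=1-s$, $\widehat r=\operatorname{fl}(r)$ and $\rho=r-\widehat r$. We have $|\rho|\le u/2$, and $\rho=0$ if $s\ge1/2$. Hence $|\rho|\le ur\kappa(s)\le ur$. Implied constants may always depend on $K$, and do not depend on $n$ or $u$ unless we say so.

### 2.2 The $K$-Compensated Algorithm

A *node* is a pair $v=(j,m)$ with $j,m\ge0$ and $j+m\le n$. We call $j$ its column and $m$ its row. For $m\ge1$ its parents are $v^L=(j,m-1)$ and $v^R=(j+1,m-1)$. Its exact value and the corresponding absolute sum are

$$Y(v)=\sum_{i=0}^mb_{j+i}B_{i,m}(s),\qquad \widetilde Y(v)=\sum_{i=0}^m|b_{j+i}|B_{i,m}(s).$$

Algorithm 4.2 of Hermes (2019) stores words $x_0(v),\dots,x_{K-1}(v)\in\mathbf F$ at each node. At $(j,0)$ they are $b_j,0,\dots,0$. At the other nodes, starting from $\ell_0=\widehat\ell_0=0$,

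$$\begin{aligned}x_F(v)&=\Big(\widehat\ell_F(v)\oplus\big(s\otimes x_F(v^R)\big)\Big)\oplus\big(\widehat r\otimes x_F(v^L)\big),\\ \ell_{F+1}(v)&=r\,x_F(v^L)+s\,x_F(v^R)+\ell_F(v)-x_F(v).\end{aligned}\tag{2.1}$$

The local error $\ell_{F+1}(v)$ is the sum of $\rho\,x_F(v^L)$ and the $5F+3$ rounding errors committed on level $F$ at $v$. Error-free transformations recover these errors, and $\widehat\ell_{F+1}(v)$ is the floating point evaluation of that sum. We write $\widetilde\ell_{F+1}(v)$ for the sum of the absolute values of its terms, and put $\widetilde\ell_0=0$. The last error $\ell_K$ is discarded.

Rounding errors are taken as exact value minus rounded value. Let $\pi_F(v)$ and $\pi'_F(v)$ be the errors of $\widehat r\otimes x_F(v)$ and $s\otimes x_F(v)$. Let $\sigma'_F(v)$ and $\sigma_F(v)$ be the errors of the inner and outer additions in (2.1). Then

$$\ell_{F+1}(v)=\rho\,x_F(v^L)+\pi_F(v^L)+\pi'_F(v^R)+\sigma'_F(v)+\sigma_F(v)+\big(\ell_F(v)-\widehat\ell_F(v)\big).\tag{2.2}$$

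The global errors $d_F=Y-x_0-\dots-x_{F-1}$ vanish in row 0 for $F\ge1$ and satisfy

$$d_F(v)=r\,d_F(v^L)+s\,d_F(v^R)+\ell_F(v).\tag{2.3}$$

We set $R_K=d_K(0,n)$. This is $\partial^Kb_0^{(0)}$ in the notation of Hermes (2019). The next lemma is a coarse form of the estimates in that paper, and is proved in Appendix A.

**Lemma 2.1.** If $nu\le1$, then at every node $v$ of a row $m\ge1$,

$$x_F(v),\ d_F(v)=O\big((mu)^F\widetilde Y(v)\big),\qquad \widetilde\ell_F(v)=O\big(m^{F-1}u^F\widetilde Y(v)\big),\qquad \ell_F(v)-\widehat\ell_F(v)=O\big(u\widetilde\ell_F(v)\big).$$

The returned value is obtained by applying $\mathtt{SumK}$ to the words at $(0,n)$. For $K=1$ there is nothing to sum, and we have the plain de Casteljau algorithm.

**Theorem 2.1** (Ogita et al., 2005, Propositions 4.5 and 4.10)**.** Let $K\ge2$, $4Ku\le1$ and $\gamma_k=ku/(1-ku)$. If $x_0,\dots,x_{K-1}\in\mathbf F$ have sum $z$, then

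$$|\mathtt{SumK}(x,K)-z|\le(u+3\gamma_{K-1}^2)|z|+\gamma_{2K-2}^K\sum_F|x_F|.$$

In our case $z=p(s)-R_K$ and $\sum_F|x_F|\le|p(s)|+O(nu)\widetilde p(s)$. So, for every $K\ge1$,

$$\big|\mathtt{result}-(p(s)-R_K)\big|\le\big(u+O(u^2)\big)|p(s)|+O\big(u(nu)^K\big)\widetilde p(s).\tag{2.4}$$

## 3. Worst-Case Inputs

### 3.1 Inputs Specified

Fix a transcendental $s_*\in(0,1)$ and an integer $J\ge0$, and put $r_*=1-s_*$. In this section implied constants may also depend on $s_*$ and $J$. We take $n$ large, and then $u\le n^{-2}$ sufficiently small in terms of $n$. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in such $u$.

We first need an argument $s$ for which a single coefficient $b$ can prescribe many distant digits of many products $s^mb$. The proof is in Appendix A.

**Lemma 3.1.** Fix $n\ge K$, $M\ge1$, $\delta>0$, an open interval $I\subset(0,1)$ and a residue class modulo 4. For all sufficiently small $u$ there is an integer $S$ in that class such that $s=Su/2$ lies in $I$ and has the following property. For any real numbers $t_{m,G}$ there is $b\in u\mathbf Z\cap[0,\delta]$ with

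$$\operatorname{dist}\big(s^mb-t_{m,G},\,Mu^G\mathbf Z\big)\le\delta u^G\qquad(K\le m\le n,\ 1\le G\le K).$$

Apply the lemma with $\delta=(r_*s_*)^{2n}$, a power of two $M\ge n^{K+1}$, and $I=(s_*-n^{-2},s_*+n^{-2})$.

- If $s_*<1/2$, take $S\equiv3\pmod4$. Then $r\in2u\mathbf Z+u/2$, and the tie rule gives $\rho=u/2$.
- If $s_*>1/2$, take $S\equiv0\pmod4$. Then $\rho=0$.

In both cases $s\in\mathbf F$, $r\in(u/2)\mathbf Z$ and $\rho/(ur)=\kappa(s_*)+o(1)$.

Our polynomials are small perturbations of one with at most two terms. Let $b_0^*=1$. If $J\ge1$, let

$$b_J^*=-(r/s)^J\Big/\binom nJ.$$

All other $b_j^*$ are zero. For $J\ge1$ this polynomial vanishes at $s$. Call a list of coefficients *admissible* if $|b_j-b_j^*|\le r^nn^{-J-2}$ for all $j$.

The natural scale of level $F$ is

$$w_F(j,m)=r^m\Big(\frac r{ns}\Big)^j(nu)^F.$$

For admissible coefficients, $\widetilde Y=O(w_0)$ in columns $0,\dots,J+2$. By Lemma 2.1, in these columns,

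$$x_F,\ d_F=O(w_F),\qquad \widetilde\ell_F=O(w_F/n).\tag{3.1}$$

In column $J+1$ we even have $d_F=O(w_F/n)$. Since $w_F(v^R)=O(w_F(v)/n)$, equations (2.1) and (2.2) give, in columns $0,\dots,J$,

$$x_F(v)=r\,x_F(v^L)+O\big(w_F(v)/n\big),\tag{3.2}$$

$$\ell_{F+1}(v)=\rho\,x_F(v^L)+\pi_F(v^L)+\sigma_F(v)+O\big(uw_F(v)/n\big).\tag{3.3}$$

Set $b_i=\operatorname{fl}(b_i^*)$ for $i\le J+K$. The coefficients with $J+K<i<n-K$ will be chosen in increasing order so that $\pi_F$ and $\sigma_F$ are nearly maximal. The last $K+1$ coefficients are reserved for adjusting $p(s)$.

### 3.2 Controlling the Round-Off

At step $i$ the coefficients $b_0,\dots,b_{i-1}$ are known. They determine all words at nodes $(j,m)$ with $j+m<i$. Write $v_j=(j,i-j)$, so that $v_j^L$ is already determined and $v_j^R=v_{j+1}$.

Call a level $F<K$ *regular at step $i$* if, for all $G\le F$ and $0\le j\le J$, the word $y=x_G(v_j^L)$ satisfies

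$$|y|\ge n^{-1/4}w_G(v_j),\qquad \operatorname{dist}(\log_2|r^ay|,\mathbf Z)\ge n^{-1/4}\quad(a=1,2).$$

**Lemma 3.2.** There is $b_i\in u\mathbf Z\cap[0,\delta]\subset\mathbf F$ such that, for every level $F$ that is regular at step $i$ and every $0\le j\le J$,

$$\sigma_F(v_j)=\big(1+O(n^{-1/2})\big)\,u\operatorname{ufp}\big(r\,x_F(v_j^L)\big),\qquad \pi_F(v_j)=\big(1+O(n^{-1/2})\big)\,u\operatorname{ufp}\big(r\,x_F(v_j)\big).$$

*Proof.* For a regular level $F$, whose index we partly suppress, put

$$y_j=x_F(v_j^L),\qquad h_j=u\operatorname{ufp}(ry_j),\qquad h'_j=u\operatorname{ufp}(r^2y_j),\qquad\eta=n^{-1/2}.$$

These numbers do not depend on $b_i$. The error term in (3.2) has relative size $O(n^{-3/4})$. By regularity, whatever $b_i\in[0,\delta]$ we choose, the outer addition at $v_j$ therefore rounds to the grid $2h_j\mathbf Z$. Likewise $\widehat r\otimes x_F(v_j)$ rounds to the grid $2h'_j\mathbf Z$, and $u\operatorname{ufp}(r\,x_F(v_j))=h'_j$.

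Write $\approx$ for equality up to $O(n^{-3/4}h_j)$. Regularity and (3.1) show that $uw_F(v_j)/n$, $\delta u^{F+1}$ and, for $j<J$, $h'_{j+1}$ are all $\approx0$. Also, $h_j$ and $h'_j$ have the same order, and $Mu^{F+1}/2$ is a multiple of both $2h_j$ and $2h'_j$.

By (2.3) and (3.1), $d_{F+1}(v_{j+1})\approx r\,d_{F+1}(v_{j+1}^L)$. Inserting this and (3.3) into (2.3) gives

$$d_{F+1}(v_j)\approx D_j+\sigma_F(v_j)-(1-\eta)h_j,\tag{3.4}$$

where

$$D_j=r\,d_{F+1}(v_j^L)+sr\,d_{F+1}(v_{j+1}^L)+\rho y_j+\pi_F(v_j^L)+(1-\eta)h_j$$

does not depend on $b_i$. We will arrange that

$$Y(v_j)\approx D_j\pmod{Mu^{F+1}},\tag{3.5}$$

$$rY(v_j)\approx rD_j+\rho ry_j+(1-\eta)h'_j\pmod{2h'_j}.\tag{3.6}$$

For some $A_j$ independent of $b_i$ we have

$$Y(v_j)=A_j+s^{i-j}b_i,\qquad rY(v_j)=rA_j+s^{i-j}b_i-s^{i-j+1}b_i.$$

Define targets $t_J,\dots,t_{-1}$, starting with $t_J=D_J-A_J$. Given $t_j$, choose $t_{j-1}$ so that $rA_j+t_j-t_{j-1}$ is congruent to the right side of (3.6) modulo $2h'_j$. If $j\ge1$, take the representative within $h'_j$ of $D_{j-1}-A_{j-1}$. This displacement is negligible on the scale of column $j-1$.

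Lemma 3.1 supplies one $b_i$ such that $s^{i-j}b_i$ is within $\delta u^{F+1}$ of $t_j$ modulo $Mu^{F+1}$, simultaneously for all $-1\le j\le J$ and all regular $F$. This gives (3.5) and (3.6).

Let $z_F=x_0(v_j)+\dots+x_F(v_j)$ and $z_{-1}=0$. We show by induction over the regular levels that $z_F\in Mu^{F+1}\mathbf Z$. Assume $z_{F-1}\in Mu^F\mathbf Z$, so that $z_F\in2h_j\mathbf Z$. By (3.4) and (3.5),

$$z_F=Y(v_j)-d_{F+1}(v_j)\equiv(1-\eta)h_j-\sigma_F(v_j)+O(n^{-3/4}h_j)\pmod{Mu^{F+1}}.$$

The right side is thus a multiple of $2h_j$. It lies in $(-2h_j,2h_j)$, because $|\sigma_F(v_j)|\le h_j$ and $n^{-3/4}=o(\eta)$. Hence it is zero. This completes the induction and also gives

$$\sigma_F(v_j)\approx(1-\eta)h_j,\qquad d_{F+1}(v_j)\approx D_j.$$

Finally,

$$\widehat r\,x_F(v_j)=rY(v_j)-r\,d_{F+1}(v_j)-rz_{F-1}-\rho\,x_F(v_j).$$

Here $rz_{F-1}\in(Mu^{F+1}/2)\mathbf Z\subset2h'_j\mathbf Z$ and $\rho\,x_F(v_j)\approx\rho ry_j$. So (3.6) gives $\widehat r\,x_F(v_j)\approx(1-\eta)h'_j$ modulo $2h'_j$. This residue lies in $(0,h'_j)$, and so it equals $\pi_F(v_j)$. ∎

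### 3.3 Lower bound for polynomial evaluation

In this subsection $\kappa=\kappa(s_*)$ and $\lambda=\lambda(s_*)$.

**Lemma 3.3.** Choose $b_i$ by Lemma 3.2 for $J+K<i<n-K$. Uniformly over admissible choices of the remaining coefficients,

$$\frac{R_K}{\binom nKu^K\widetilde p(s)}=o(1)+\begin{cases}\lambda^K,&J=0,\\ 2\beta\lambda^{K-1}\Big(1-\binom{J+K}K^{-1}\Big),&J\ge1.\end{cases}$$

*Proof.* If $J=0$, let $f_{0,0}=1$. Otherwise let $f_{0,j}$ be the $j$-th derivative of $1-t^J$, for $0\le j\le J$. Put $f_{F,J+1}=0$ and define functions on $[0,1]$ by

$$f_{F+1,j}'=f_{F+1,j+1}+\kappa f_{F,j}+2\beta|f_{F,j}|,\qquad f_{F+1,j}(0)=0.\tag{3.7}$$

For $j\le J$, the function $f_{0,j}$ has no zero in $(0,1)$. Since $2\beta>1\ge\kappa$, it follows that $f_{F,j}>0$ on $(0,1]$ for $F\ge1$ and $j\le J$.

Let $\xi_{F,j}(m)=d_F(j,m)/w_F(j,m)$. We claim that

$$\xi_{F,j}(m)=f_{F,j}(m/n)+o(1)\qquad(F\le K,\ j\le J+1),\tag{3.8}$$

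uniformly in $m$. For $j=J+1$ this was noted after (3.1). For $F=0$ it follows from the formula for $Y$.

Suppose (3.8) holds on levels $0,\dots,F$, where $F<K$. On each such level $G$ we have $x_G=d_G-d_{G+1}=(f_{G,j}(m/n)+o(1))w_G$. So, for fixed $k$ and for $m/n$ in a compact subset of $(0,1)$,

$$\log_2|x_G(j,m+k)|=\log_2|x_G(j,m)|+k\log_2r_*+o(1)\qquad(j\le J).$$

The number $\log_2r_*$ is irrational, so its multiples are equidistributed modulo 1, uniformly under translation. Cutting the rows into long blocks of fixed length, we obtain two facts. Level $F$ is regular at all but $o(n)$ steps. Also, the sum of $\varphi(r\,x_F(j,m))-\beta$ over any interval of rows is $o(n)$, where the $o(n)$ rows with a zero word are omitted.

Whenever level $F$ is regular at steps $j+m$ and $j+m+1$, Lemma 3.2 and (3.3) give

$$\frac{n\,\ell_{F+1}(j,m+1)}{w_{F+1}(j,m+1)}=\kappa f_{F,j}(m/n)+2\varphi\big(r\,x_F(j,m)\big)\,|f_{F,j}(m/n)|+o(1).$$

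In the other $o(n)$ rows the left side is $O(1)$. After scaling, (2.3) reads

$$\xi_{F+1,j}(m+1)-\xi_{F+1,j}(m)=\frac{\xi_{F+1,j+1}(m)}n+\frac{\ell_{F+1}(j,m+1)}{w_{F+1}(j,m+1)}.$$

Sum over $m$, successively for $j=J,\dots,0$. Since $|f_{F,j}|$ is continuous, $\varphi$ may be replaced by its mean $\beta$. What remains is a Riemann sum for the integral form of (3.7). This proves (3.8).

To solve (3.7), put $\Phi_F(t)=\sum_{j\le J}f_{F,j}(t)(1-t)^j/j!$. On differentiating, the terms $f_{F+1,j+1}$ cancel, and $\Phi'_{F+1}=\lambda\Phi_F$ for $F\ge1$. If $J=0$, then $\Phi'_1=\lambda$ and $\Phi_K(1)=\lambda^K/K!$.

If $J\ge1$, the term $j=0$ of $\Phi_0$ is $1-t^J$, and the other terms are nonpositive with sum $-(1-t^J)$. Hence $\Phi'_1=4\beta(1-t^J)$ and

$$\Phi_K(1)=4\beta\lambda^{K-1}\left(\frac1{K!}-\frac{J!}{(J+K)!}\right).$$

Now $R_K=(\Phi_K(1)+o(1))r^n(nu)^K$. The ratio $\widetilde p(s)/r^n$ tends to 1 if $J=0$ and to 2 if $J\ge1$. The lemma follows. ∎

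**Theorem 3.1.** Let $K\ge1$, $s_*\in(0,1)\setminus\{1/2\}$ and $0<\varepsilon<1$. For every sufficiently large $n$, and every $u$ sufficiently small in terms of $n$, each of the following holds for some degree $n$ input with $b_j,s\in\mathbf F$ and $|s-s_*|<\varepsilon$.

1. The $K$-th order error satisfies $R_K\ge(1-\varepsilon)\lambda(s_*)^K\binom nKu^K\widetilde p(s)>0$.
2. We have $\mathtt{result}<0<p(s)$, although
$$\operatorname{cond}(p,s)^{-1}\ge(1-\varepsilon)\frac{\lambda(s_*)^{K-1}}{\ln2}\binom nKu^K.$$

*Proof.* Since $\lambda$ is continuous at $s_*$, we may assume that $s_*$ is transcendental. Part 1 is Lemma 3.3 with $J=0$ and the remaining coefficients equal to zero.

For part 2, choose $J$ with $\binom{J+K}K>4/\varepsilon$, and put

$$N=4\beta\lambda^{K-1}\binom nKu^Kr^n,\qquad\tau=(1-\varepsilon/2)N.$$

While the last $K+1$ coefficients are zero, we have $|\tau-p(s)|\le2\delta$ for small $u$. Replace them one after another by

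$$b_i=\operatorname{fl}\big((\tau-p(s))/B_{i,n}(s)\big),$$

where $p$ is the current polynomial. Each replacement multiplies $|\tau-p(s)|$ by at most $u$, so at the end $|\tau-p(s)|\le2\delta u^{K+1}$. Since $B_{i,n}(s)\ge(rs)^n$, the new coefficients are $O((rs)^n)$ and hence admissible.

Lemma 3.3 gives $R_K\ge(1-\varepsilon/3)N$, so $p(s)-R_K\le-\varepsilon N/7$. The right side of (2.4) is $O(uN)$, and therefore the result is negative. The bound on the condition number follows from $\widetilde p(s)=(2+o(1))r^n$. ∎

In part 2 the relative error exceeds 1. Letting $s_*$ increase to $1/2$ shows that **(1.1) is false if $3^K$ is replaced by any constant smaller than $(1+1/\ln2)^{K-1}/\ln2$.**

One might hope to remove the factor $n^K$ by computing the updates more accurately. Define the *correctly rounded variant* by

$$x_F(v)=\operatorname{fl}\big(r\,x_F(v^L)+s\,x_F(v^R)+\ell_F(v)\big),$$

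where $r$ and all local errors are kept exactly.

**Theorem 3.2.** Theorem 3.1 holds for the correctly rounded variant, with both $\lambda(s_*)^K$ and $\lambda(s_*)^{K-1}/\ln2$ replaced by $(2\ln2)^{-K}$.

*Proof.* Let $\sigma_F(v)$ be the error of the single rounding, so that $\ell_{F+1}=\sigma_F$. Lemma 2.1 holds with $\widehat\ell_F=\ell_F$ and $\widetilde\ell_F=|\ell_F|$. Delete the terms containing $\rho$ and $\pi_F$ from (3.3) and from $D_j$. The part of Lemma 3.2 concerning $\sigma_F$ uses only (3.4) and (3.5), and is unchanged. In Lemma 3.3 and Theorem 3.1 we then replace $\kappa$ by $0$, and both $2\beta$ and $\lambda$ by $\beta$. ∎

## 4. A Matching Upper Bound

Put

$$\mu(s)=\begin{cases}\lambda(s),&0.39\le s\le0.48,\\ \max\{5/2,\,1+2s\},&\text{otherwise.}\end{cases}$$

Then $\max\{\lambda(s),3\beta\}\le\mu(s)<3$ on $(0,1)$.

In Section 3 the significands of our particular inputs were equidistributed on a logarithmic scale. We now show that, near a transcendental argument, the same holds for a majorant of the words of any input, except along one direction in the triangle. In that direction the two products formed from one word carry nearly equal weights, and a separate estimate applies. It is proved in Appendix A.

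**Lemma 4.1.** If $x\in\mathbf F$, $X>0$ and $(1+u)|x|\le X$, then

$$\frac{|x-\widehat r\otimes x-s\otimes x|}u+\operatorname{ufp}(sX)+\operatorname{ufp}(X)\le\mu(s)X.$$

### 4.1 A Random Path Through the Triangle

Assume $\widetilde p(s)>0$. For $v=(j,m)$ let

$$W(v)=B_{j,n-m}(s),\qquad q(v)=W(v)\widetilde Y(v)/\widetilde p(s),\qquad\theta(v)=j/(n-m)\quad(m<n).$$

By (2.3), $d_{F+1}(0,n)=\sum_vW(v)\ell_{F+1}(v)$, where the sum is over rows $1,\dots,n$. With $W=0$ outside the triangle,

$$rW(j,m+1)=(1-\theta(v))W(v),\qquad sW(j-1,m+1)=\theta(v)W(v).\tag{4.1}$$

Choose $V_0$ in row 0 with law $q$. From $V_m=v=(j,m)$, move to $(j-1,m+1)$ with probability $\theta(v)$, and otherwise to $(j,m+1)$. By (4.1) and induction, $V_m$ has law $q$ on row $m$. Put $Z_m=q(V_{m+1})/q(V_m)$.

**Lemma 4.2.** For any coefficients, $\sum_{m<n}\mathbf E[Z_m-1-\ln Z_m]\le1+\ln n$.

*Proof.* Let $k=n-m$. The two transition probabilities into $(j,m+1)$ are $1-j/k$ and $(j+1)/k$, which sum to $1+1/k$. Hence $\mathbf EZ_m\le1+1/k$. Moreover $\prod_mZ_m=1/q(V_0)\ge1$. Summing over $m$ gives the claim. ∎

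### 4.2 Upper bound for polynomial evaluation

**Theorem 4.1.** Let $K\ge1$ and let $s_*\in(0,1)$ be transcendental. As $n\to\infty$, $nu\to0$ and $s\to s_*$, uniformly in the coefficients,

$$|R_K|\le\big(\mu(s_*)^K+o(1)\big)\binom nKu^K\widetilde p(s).$$

Consequently, if $p(s)\ne0$,

$$\frac{|p(s)-\mathtt{result}|}{|p(s)|}\le u+O(u^2)+\big(\mu(s_*)^K+o(1)\big)\binom nKu^K\operatorname{cond}(p,s).$$

*Proof.* The second statement follows from the first and (2.4). Write $\kappa,\lambda,\mu$ for the values at $s_*$, where all three functions are continuous. We prove by induction on $F$ that

$$|d_F(0,n)|\le\big(\mu^F/F!+o(1)\big)(nu)^F\widetilde p(s).$$

The case $F=0$ is trivial. Assume the bound for some $F<K$. Fix $A>\mu^F/F!$ and then a small $\varepsilon>0$. Implied constants may depend on $s_*$ and $A$, but not on $\varepsilon$. Call the rows $\varepsilon n\le m\le(1-\varepsilon)n$ *interior*.

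*Step 1: charging the errors.* A node of row $m$ is the last node of a problem of degree $m$. Put $X(v)=A(mu)^F\widetilde Y(v)$. The induction hypothesis, Lemma 2.1 and $x_F=d_F-d_{F+1}$ show that eventually

$$(1+u)|x_F(v)|\le(1-c)X(v)$$

in all interior rows, for a fixed $c>0$. Therefore $|\pi_F(v)|$, $|\pi'_F(v)|$ and $|\sigma_F(v)|$ are at most $u\operatorname{ufp}(rX(v))$, $u\operatorname{ufp}(sX(v))$ and $u\operatorname{ufp}(X(v))$, respectively.

If $v$ is the right parent of $v'$, then

$$|\sigma'_F(v')|\le u\operatorname{ufp}(sX(v))+O\big(u\widetilde\ell_F(v')\big).$$

Indeed, either the sum being rounded has magnitude at most $sX(v)$, or $|\widehat\ell_F(v')|\ge csX(v)$ and the sum is $O(\widetilde\ell_F(v'))$.

In (2.2), charge the first two terms to $v^L$, the next two to $v^R$, and $\sigma_F(v)$ to $v$. Nodes with $\widetilde Y=0$ receive zero and may be ignored. On each row, $\sum W\widetilde Y=\widetilde p(s)$. So, by Lemma 2.1, the charges to non-interior rows and all the terms $O(u\widetilde\ell_F)$ have total weighted size $(O(\varepsilon)+o(1))(nu)^{F+1}\widetilde p(s)$. Using (4.1), we get

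$$\frac{|d_{F+1}(0,n)|}{(nu)^{F+1}\widetilde p(s)}\le\frac An\sum_{m\text{ interior}}\Big(\frac mn\Big)^F\mathbf E\,G(V_m)+O(\varepsilon)+o(1),\tag{4.2}$$

where, with all quantities taken at the same node,

$$G=\frac1X\left[\frac1u\left|\frac{1-\theta}r(\rho x_F+\pi_F)+\frac\theta s\pi'_F\right|+\frac\theta s\operatorname{ufp}(sX)+\operatorname{ufp}(X)\right].$$

The triangle inequality gives

$$G\le(1-\theta)\big(\kappa(s)+\varphi(rX)\big)+2\theta\varphi(sX)+\varphi(X)\le3.\tag{4.3}$$

Since $\rho x_F+\pi_F+\pi'_F=x_F-\widehat r\otimes x_F-s\otimes x_F$, Lemma 4.1 gives

$$G\le\mu+O(\varepsilon)\qquad\text{if }|\theta-s_*|\le2\varepsilon.\tag{4.4}$$

*Step 2: excluding resonance.* Write $e(y)=e^{2\pi iy}$. For an integer $k\ne0$ define

$$\chi_k(\theta)=(1-\theta)\,e\Big(k\log_2\frac{1-s_*}{1-\theta}\Big)+\theta\,e\Big(k\log_2\frac{s_*}\theta\Big).$$

This function extends continuously to $[0,1]$, and $|\chi_k|\le1$. If $\chi_k(\theta)=1$, then each exponential with nonzero weight equals 1. For $\theta\in\{0,1\}$ this would make $s_*$ algebraic. For $0<\theta<1$ it gives $\theta=as_*$ and $1-\theta=a'(1-s_*)$ with $a,a'$ algebraic. Then $(a-a')s_*=1-a'$, which forces $a=a'=1$ and $\theta=s_*$. By compactness, each $\chi_k$ is bounded away from 1 on $|\theta-s_*|\ge\varepsilon$.

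*Step 3: averaging.* Choose a real trigonometric polynomial $\psi(y)=\sum_k\psi_ke(ky)$ with $\psi(y)\ge\varphi(2^y)$ and $\psi_0\le\beta+\varepsilon$. By Step 2 we can fix $T$ so that

$$\sum_{k\ne0}|\psi_k|\left|\frac1T\sum_{t=0}^{T-1}\chi_k(\theta)^t\right|\le\varepsilon\qquad\text{for }|\theta-s_*|\ge\varepsilon.\tag{4.5}$$

Cut the interior rows into blocks of length $T$, discarding fewer than $T$ rows. Within a block, $\theta(V_m)$ and $m/n$ change by $o(1)$.

By (4.1), the ratio $X(V_{m+1})/X(V_m)$ equals $(1+1/m)^FZ_m$ times $r/(1-\theta(V_m))$ or $s/\theta(V_m)$, according to the step taken. Thus $\zeta_m=e(k\log_2X(V_m))$ satisfies

$$\big|\mathbf E[\zeta_{m+1}\mid V_m]-\chi_k(\theta(V_m))\zeta_m\big|\le\mathbf E\big[\,|e(k\log_2Z_m)-1|\ \big|\ V_m\big]+o(1).$$

The function $z-1-\ln z$ is nonnegative, and is bounded away from zero outside any neighbourhood of 1. So Lemma 4.2 shows that the expectation of the right side, averaged over the interior rows, is $o(1)$. Now let a block start in row $m$. Iterating, and using the uniform continuity of $\chi_k$, we obtain

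$$\mathbf E[\zeta_{m+t}\mid V_m]=\chi_k(\theta(V_m))^t\zeta_m+\text{error}\qquad(0\le t<T).\tag{4.6}$$

The expected absolute value of the error is $o(1)$ on average over the blocks.

Condition on $V_m$ and put $\theta=\theta(V_m)$. If $|\theta-s_*|<\varepsilon$, then (4.4) holds throughout the block. Otherwise, bound each $\varphi$ in (4.3) by $\psi$. The constant Fourier term is at most

$$(1-\theta)\kappa+(2+\theta)(\beta+\varepsilon)+o(1)=(1-\theta)\lambda+3\theta\beta+O(\varepsilon)\le\mu+O(\varepsilon).$$

By (4.5) and (4.6), the other terms contribute $O(\varepsilon)$ to the conditional block average, apart from errors whose overall average is $o(1)$.

The right side of (4.2) is therefore at most $A\mu/(F+1)+O(\varepsilon)+o(1)$. Letting $\varepsilon\to0$ and then $A\to\mu^F/F!$ completes the induction. ∎

Theorems 3.1 and 4.1 together give the sharp constant.

**Theorem 4.2.** Let $K\ge1$ and let $s_*\in(0.39,0.48)$ be transcendental. Taken over all precisions and all inputs with $\widetilde p(s)>0$,

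$$\limsup_{n\to\infty,\ nu\to0,\ s\to s_*}\ \frac{|R_K|}{\binom nKu^K\widetilde p(s)}=\left(\frac1{2(1-s_*)}+\frac1{\ln2}\right)^K.$$

For the returned value, the upper and lower constants at these points have ratio $\lambda(s_*)\ln2<1.7$.

## 5. A numerical example

Theorem 3.1 is asymptotic in the precision. For $R_K$, the order $n^K$ can also be checked by hand in IEEE-754 double precision.

Take $p(s)=(1-s)^n$ and $s=(1-u)/2$, so that $\widehat r=1/2$ and $\rho=u/2$. Suppose that $\binom nF\le1/u$ for all $F<K$. By induction and Pascal's rule, every operation in (2.1) is exact and

$$x_F(0,m)=2^{-m}\binom mFu^F.$$

Since $p(s)=\widetilde p(s)=2^{-n}(1+u)^n$, it follows that

$$R_K=2^{-n}\sum_{F\ge K}\binom nFu^F\ge(1+u)^{-n}\binom nKu^K\widetilde p(s).$$

For $u=2^{-53}$, $n=100$ and $K=4$, no underflow occurs and the multiplier is about $3.9\cdot10^6$. The bound for arithmetic with unit round-off $u^4$ has multiplier about $300$. This example is well-conditioned, so the final rounding hides its error. It also relies entirely on the rounding of $1-s$. Theorems 3.1 and 3.2 show that neither feature is needed.

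The table compares the constants in front of $\binom nK$. The lower bounds are the limits in Theorem 3.1 as $s_*\uparrow1/2$, truncated to two decimals.

| $K$ | Upper bound (1.1) | Lower bound for $R_K$ | Lower bound for the result |
|---|---|---|---|
| 1 | 3 | 2.44 | 1.44 |
| 2 | 9 | 5.96 | 3.52 |
| 3 | 27 | 14.57 | 8.60 |
| 4 | 81 | 35.60 | 21.02 |

## 6. Future Work

We have not determined the best constant that is uniform in $s$. For $R_K$ it lies between $(1+1/\ln2)^K$ and $3^K$. The factor $1.7$ for the returned value also remains. It arises because, in our ill-conditioned inputs, the first order contributions of $\rho$ from the positive and negative coefficients cancel. An effective version of Lemma 3.1 would show how much precision Theorem 3.1 needs.

## 7. Acknowledgements

The algorithm, its error recurrences and the estimates behind Lemma 2.1 are due to Hermes (2019). The logarithmic distribution of significands is classical in round-off analysis (Hamming, 1970). Lemma 3.1 uses differencing and the equidistribution criterion of Weyl (1916). The path in Section 4.1 is a Doob transform, and Lemma 4.2 is modelled on standard entropy arguments for random walks.

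## Appendix A. Proof Details

*Proof of Lemma 2.1.* The last estimate holds because $\widehat\ell_F$ is a floating point sum of $O(1)$ terms. Put

$$N=r|x_F(v^L)|+s|x_F(v^R)|+\widetilde\ell_F(v).$$

Every quantity rounded on level $F$ at $v$ has magnitude at most $(1+O(u))N$, and $|\rho|\le ur$. Hence

$$|x_F(v)|\le(1+O(u))N,\qquad\widetilde\ell_{F+1}(v)=O(uN).$$

We induct on $F$, using $\widetilde Y(v)=r\widetilde Y(v^L)+s\widetilde Y(v^R)$ and $(1+O(u))^n=O(1)$. Given the estimate for $\widetilde\ell_F$, iterating the first inequality over the rows gives the estimate for $x_F$. The second then gives the estimate for $\widetilde\ell_{F+1}$. Iterating (2.3) gives the estimate for $d_F$. ∎

*Proof of Lemma 3.1.* Here constants may depend on everything except $u$, $S$ and the targets. Let $\|\cdot\|$ denote the distance to $\mathbf Z$, and let $\alpha$ be the vector with entries $\alpha_{m,G}=s^mu^{1-G}/M$.

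Fix a nonzero integer vector $c$, and regard $f(S)=c\cdot\alpha$ as a polynomial in $S$. Let $D$ be the largest $m$ for which some $c_{m,G}$ is nonzero, and let $G$ be the largest index with $c_{D,G}\ne0$. For small $u$, the polynomial $f$ has degree $D$, and its leading coefficient $a$ satisfies $|a|\asymp u^{D+1-G}$. Choose a multiple $H$ of 4 with

$$H\asymp u^{-(D-G+1/2)/D},\qquad\text{so that}\qquad|a|H^D\asymp u^{1/2}.$$

Since $1\le G\le K\le D$, we have $H\to\infty$ and $Hu\to0$ as $u\to0$.

Call $S$ *bad* if $\|f(S)\|<u^{2/3}$. Fix $T$, and suppose that a progression $S_0+tH$, $0\le t<T$, contains bad values at $D+1$ indices $t_0,\dots,t_D$. Lagrange interpolation gives

$$aH^D=\sum_{k=0}^D\frac{f(S_0+t_kH)}{\prod_{l\ne k}(t_k-t_l)}.$$

Each denominator divides $(T!)^2$, so $\|(T!)^2aH^D\|=O(u^{2/3})$. This is impossible for small $u$, since $|a|H^D\asymp u^{1/2}$.

There are $\asymp1/u$ permitted values of $S$, and all but $O(TH)=o(1/u)$ of them can be partitioned into such progressions. The proportion of bad values is therefore at most $D/T+o(1)$. As $T$ is arbitrary, this proportion tends to zero.

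Choose a real trigonometric polynomial $\Psi$ on the torus that has positive mean and is nonpositive outside the cube of radius $\delta/M$ about $0$. For small $u$, some permitted $S$ is not bad for any of the finitely many nonzero frequencies $c$ of $\Psi$. For these $c$, summing a geometric series shows that the average of $e^{2\pi iBc\cdot\alpha}$ over the integers $0\le B\le\delta/u$ is $O(u^{1/3})$.

Thus the average of $\Psi(B\alpha-y)$ is positive for small $u$, uniformly in $y$. Take $y_{m,G}=t_{m,G}/(Mu^G)$, choose $B$ with $\Psi(B\alpha-y)>0$, and set $b=Bu$. ∎

*Proof of Lemma 4.1.* Let $\Delta=x-\widehat r\otimes x-s\otimes x$, and let $Q$ be the left side of the asserted inequality. Scale by a power of two so that $1\le X<2$. Since $\Delta$ is $\rho x$ plus the errors of the two products,

$$Q\le|\rho|X/u+\operatorname{ufp}(rX)+2\operatorname{ufp}(sX)+1.$$

*Case $s\ge1/2$.* Here $\rho=0$. If $sX<1$, then $Q\le5/2$. Otherwise $Q\le rX+3\le(r+3s)X=(1+2s)X$.

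*Case $s<1/3$.* If $rX\ge1$, then $sX\le X-1$, and $Q\le X/2+1+2(X-1)+1=5X/2$. Otherwise $sX<1/2$, and $Q\le X/2+2\le5X/2$.

*Case $1/3\le s<1/2$.* We first show that $|\Delta|\le2u\operatorname{ufp}(\widehat rx)$ for every nonzero $x\in\mathbf F$. This claim is invariant under a change of sign and under scaling by two, so in proving it we may take $1\le x<2$. Monotonicity of rounding gives $1/2\le\widehat r\le2s$.

- If $sx<1/2$, then $x<3/2$ and $\operatorname{ufp}(\widehat rx)=1/2$. Thus $|\Delta|<(3/4+1/2+1/4)u$. As $\Delta\in(u/2)\mathbf Z$, we get $|\Delta|\le u$.
- If $sx\ge1/2$, then $\Delta\in u\mathbf Z$ and $|\Delta|<(3/2+\operatorname{ufp}(\widehat rx))u$. This gives $|\Delta|\le u$ when $\operatorname{ufp}(\widehat rx)=1/2$, and $|\Delta|\le2u$ when $\operatorname{ufp}(\widehat rx)=1$.

Returning to the given $x$, we obtain $Q\le2\operatorname{ufp}(rX)+\operatorname{ufp}(sX)+1$. There are three possibilities.

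- If $rX\ge1$, then $Q\le7/2\le(7r/2)X$.
- If $rX<1$ and $sX\ge1/2$, then $Q\le5/2\le5sX$.
- If $rX<1$ and $sX<1/2$, then $Q\le9/4$.

Hence $Q\le\max\{7r/2,\,5s,\,9/4\}X\le5X/2$.

It remains to compare this maximum with $\lambda(s)$ on $[0.39,0.48]$. There $7r/2<9/4<2.26<\lambda(0.39)\le\lambda(s)$. Also $5s-\lambda(s)$ is increasing on this interval, and it is negative at $0.48$ because $\lambda(0.48)>2.404$. So $Q\le\lambda(s)X$. ∎
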